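# The In-Sample Classification Permutation Test: A Sharp Six-Tree Limit for Local Bootstrap Forests with Balanced Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Classification Permutation Test (CPT) rejects random assignment when a classifier fits the real treatment labels better than shuffled ones. Its basic form uses in-sample accuracy, with random forests as a recommended default, but its consistency theorem covers only out-of-sample accuracy. We study how far consistency extends to in-sample forests.

We assume IID data, atomless covariates and overall treatment probability 1/2. We consider *local* bootstrap forests, whose fully grown trees copy the label of a nearby unit chosen without reference to the labels. For covariates with a density, these include bagged nearest neighbors and Breiman's forest with one covariate.

With at most six trees, the in-sample CPT detects every alternative under which the forest is local. Six cannot be raised. With seven trees, a centered forest in two or more dimensions fits weakly informative labels *worse* than shuffled ones, and the $P$-value tends to one. With any fixed number of trees from 83 on, every local forest fails in this way against all sufficiently weak alternatives. From 500 trees on, the failure covers every alternative with propensity score in $[0.05,0.95]$. We also find the boundary for weak alternatives at every subsampling fraction.

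## 1 Introduction

Gagnon-Bartsch and Shem-Tov (2016), henceforth GS, test covariate balance by training a classifier to predict treatment and comparing its accuracy with a permutation distribution. They define the test through in-sample accuracy and recommend random forests as one of two default classifiers. They prove consistency for an out-of-sample version. They note that the in-sample version needs further assumptions, but report that the accuracy measure seems to matter little in practice.

Later guarantees also separate training from evaluation. Kim et al. (2021) prove consistency under sample splitting. Hediger, Michel and Näf (2022) study forest tests based on held-out and out-of-bag error.

The known obstacle to in-sample testing is interpolation. GS point out that the one-nearest-neighbor rule never errs in sample, and so has no power. Very large forests nearly always interpolate too (Wyner et al., 2017). A forest with a fixed number of trees is different, because it misclassifies a positive fraction of its training data. One would expect that fraction to fall when the labels carry signal.

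We show that it can rise instead. Throughout, the groups are balanced and the trees are fully grown. Our main results are these.

1. With at most six trees, every local forest gives a consistent test.
2. For *calibrated* forests, whose out-of-bag votes behave like independent draws from the true class probabilities, the boundary is exact. With an odd number $B$ of trees, each trained on a fraction $\pi$ of the units, the test is consistent against all alternatives if and only if $(B-3)\pi\le2$. Under the bootstrap, failure begins at seven trees.
3. Under the bootstrap, every local forest fails against weak alternatives once it has 83 trees. The same forests give consistent tests when scored out of bag.

We know of no earlier result that locates this boundary or proves this reversal.

Several ingredients are established ones. Writing a limiting error rate as a polynomial in the propensity score goes back to Cover and Hart (1967). Henze and Penrose (1999) use such a limit to prove consistency of a two-sample test. Lin and Jeon (2006) describe forests as weighted neighbor rules. The geometric weights of bagged nearest neighbors appear in Hall and Samworth (2005) and Biau and Devroye (2010). Our treatment of centered forests uses the cell-intersection argument of Biau (2012) and Klusowski (2021).

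Whether deep forests *estimate* consistently is a separate question; see Arnould, Boyer and Scornet (2023) and the preprint *Inconsistency of Deep Random Forests* (2026). Our failure occurs even when the estimated class probabilities are correct.

Section 2 describes the test and the reason for the reversal. Section 3 applies the results to two standard forests. Section 4 gives the general theory, and the Appendix contains the proofs.

## 2 Overview of the Method

The pairs $(Z_i,T_i)\in\mathbb R^p\times\{0,1\}$, $i\le n$, are IID from a fixed distribution. We assume that $Z_i$ has no atoms and that $\mathbb P(T_i=1)=1/2$. Let $\eta(z)=\mathbb P(T_i=1\mid Z_i=z)$ be the propensity score. An *alternative* is a distribution under which $\eta(Z_i)$ is not almost surely $1/2$. Its *strength* is the essential supremum of $|2\eta(Z_i)-1|$.

A forest has $B$ trees, which are IID given the data. Each tree is trained on a *bag* of units, drawn independently of the data in one of two ways:

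- a bootstrap sample of size $n$, in which case we set $\pi=1-e^{-1}$;
- a sample of $\lceil\pi n\rceil$ units without replacement, for a fixed $\pi\in(0,1)$.

Write $\lambda=1-\pi$. In both cases, the inclusion indicators of any fixed number of units are asymptotically IID Bernoulli$(\pi)$.

Trees are *fully grown*: a tree votes $T_i$ at $Z_i$ whenever $i$ is in its bag. The forest takes a majority vote and breaks ties by independent fair coins.

Let $S$ be the fraction of the $n$ units that the forest classifies correctly. Let $S^\star$ be the same quantity after the labels are uniformly permuted and the forest is regrown. The idealized $P$-value is
$$P=\mathbb P(S^\star\ge S\mid\text{data},S).$$
Limits of random quantities are in probability as $n\to\infty$, and $B$ is fixed unless stated otherwise. If $P\to0$, the power tends to one at every level in $(0,1)$. If $P\to1$, it tends to zero at every such level.

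The reversal has a simple source. A unit receives about $\pi B$ votes for its own label. When the labels are shuffled, the other votes tend to split evenly, so the unit's own votes prevail. When there is signal, the other votes lean toward the local majority and can outvote a unit in the minority.

For example, suppose a unit and $r$ of its neighbors have IID Bernoulli$(x)$ labels. All $r$ neighbors disagree with the unit with probability $\psi_r(x)=x(1-x)^r+(1-x)x^r$. With $\theta=2x-1$, a notation we keep throughout,
$$\psi_1=\frac{1-\theta^2}2,\qquad\psi_2=\frac{1-\theta^2}4,\qquad\psi_3=\frac{1-\theta^4}8,\qquad\psi_4=\frac{1+2\theta^2-3\theta^4}{16}.\tag{1}$$
Weak signal lowers the first three probabilities and raises the fourth. Seven is the smallest number of trees for which an error always requires four wrong votes.

## 3 Applications

### 3.1 Bagged nearest neighbors and Breiman's forest

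In the *nearest neighbor forest*, each tree votes the label of the nearest unit in its bag.

For $p=1$, this is the forest of Breiman (2001) with the usual midpoint splits and pure leaves. Every split lies halfway between consecutive in-bag values. Each leaf is therefore a union of nearest-neighbor cells with a common label, whatever the splitting criterion.

**Corollary 1.** *Suppose $Z_i$ has a density, and use the bootstrap nearest neighbor forest.*

*(a) If $B\le6$, then $P\to0$ against every alternative.*

*(b) If $B\ge83$, then $P\to1$ against every alternative of sufficiently small strength.*

*(c) If $B\ge500$, then $P\to1$ against every alternative with $0.05\le\eta\le0.95$.*

### 3.2 Centered forests

A *centered tree* on $[0,1]^p$ halves each cell along an independent, uniformly chosen coordinate. It stops when the cell contains at most one distinct in-bag unit, and the leaf votes that unit's label. An empty leaf uses an in-bag unit from its parent cell, chosen without reference to the labels.

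**Corollary 2.** *Let $p\ge2$. Suppose $Z_i$ has a density on $[0,1]^p$ that is bounded above and away from zero, and $\eta$ is continuous almost everywhere.*

*(a) For the bootstrap centered forest, $P\to0$ against every such alternative if $B\le6$. If $B\ge7$, then $P\to1$ against every such alternative of sufficiently small strength.*

*(b) For every $\epsilon>0$, there are a subsampling fraction, a number of trees and such an alternative for which the centered forest has $\lim S^\star>1-\epsilon$ and $\lim S<\frac12+\epsilon$.*

Thus a forest can fit shuffled labels almost perfectly and informative labels hardly better than chance.

## 4 Theory

### 4.1 Two classes of forests

Let $I$ and $J$ be independent uniform indices in $\{1,\dots,n\}$, and let $Z=(Z_1,\dots,Z_n)$. Both definitions refer to the data distribution under consideration. Asymptotic statements about conditional laws mean that the total variation error tends to zero in probability.

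**Definition 1.** A forest is *local* if the following hold.

1. Each tree assigns every unit $i$ a *donor* $D(i)$ in its bag and votes $T_{D(i)}$. In-bag units are their own donors. Donors depend only on $Z$ and the tree's random numbers.
2. $\|Z_{D(I)}-Z_I\|\to0$ and $\eta(Z_{D(I)})-\eta(Z_I)\to0$.
3. Let the *pattern* $\omega_i$ record which of $i,D_1(i),\dots,D_B(i)$ coincide. Given $(Z,I,J)$, the patterns $\omega_I$ and $\omega_J$ are asymptotically independent.

**Definition 2.** A forest is *calibrated* if, given $(Z_I,T_I,Z_J,T_J)$, the $2B$ votes at $I$ and $J$ are asymptotically independent, and each vote at $i\in\{I,J\}$ is asymptotically Bernoulli with mean $\pi T_i+\lambda\eta(Z_i)$. The same must hold for the shuffled labels, with $1/2$ in place of $\eta$.

Definition 2 allows splits that depend on the labels. It holds if, for both real and shuffled labels, the out-of-bag probability estimate of the infinite forest is consistent and one tree's votes at $I$ and $J$ are asymptotically uncorrelated given the data.

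**Proposition 1.** *For either type of bag, the nearest neighbor forest is local whenever $Z_i$ has a density. Under the assumptions of Corollary 2, the centered forest is both local and calibrated.*

### 4.2 Reformulation

Let $k=\lfloor(B-1)/2\rfloor$, so that $B$ is $2k+1$ or $2k+2$. Define
$$g(q)=\mathbb P\{\mathrm{Bin}(2k+1,\lambda q)\ge k+1\}.$$
This is the forest's error probability when each vote is wrong independently with probability $\lambda q$. It applies to even $B$ too, since breaking ties by a coin is equivalent to discarding one vote at random.

For a probability vector $v$, let $Q=\sum_jv_jd_j$, where the $d_j$ are IID Bernoulli$(x)$. Put
$$G_v(x)=\mathbb E\,g(Q),\qquad\phi_v(x)=xG_v(1-x)+(1-x)G_v(x),$$
and
$$\phi_\infty(x)=xg(1-x)+(1-x)g(x).$$
All the functions $\phi$ are symmetric about $1/2$.

**Proposition 2.** *For a local forest, let $v(i)$ be the law of $D(i)$ given $Z$ and given that $i$ is out of the bag. Then*
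$$1-S=\frac1n\sum_i\phi_{v(i)}(\eta(Z_i))+o_P(1),\qquad1-S^\star=\frac1n\sum_i\phi_{v(i)}(\tfrac12)+o_P(1).$$
*For a calibrated forest, $1-S\to\mathbb E\,\phi_\infty(\eta(Z_1))$ and $1-S^\star\to\phi_\infty(\frac12)$.*

The behavior of the test therefore depends on whether these polynomials peak at $1/2$.

### 4.3 Consistency and its limits

**Proposition 3.** *Consider any local forest.*

*(a) If $B\le6$, then $P\to0$ against every alternative.*

*(b) If $(k-1)\pi<1$, then $P\to0$ against every alternative of strength below a positive constant that depends only on $B$ and $\pi$.*

The next result shows that the boundary in (b) is sharp. It also shows that six is sharp in (a) whenever $\pi>1/2$.

**Proposition 4.** *Consider any calibrated forest. If $(k-1)\pi\le1$, then $P\to0$ against every alternative. If $(k-1)\pi>1$, then $P\to1$ against every alternative of strength below a positive constant that depends only on $B$ and $\pi$.*

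When $\pi>1/2$, no choice of local forest can postpone the failure indefinitely. Define
$$s=\sum_{j\ge1}\tanh\!\Big(\tfrac12k(2\pi-1)\lambda^j\Big),$$
which increases to infinity with $k$.

**Proposition 5.** *Consider any local forest with $\pi>1/2$. If $s>2$, then $P\to1$ against every alternative of strength less than $(s-2)/(s+2)$.*

*Under the bootstrap, $s>2$ for all $B\ge83$. Under the bootstrap with $B\ge500$, $P\to1$ against every alternative of strength at most $0.9$.*

For Breiman's forest with one covariate, letting the number of trees grow does not help.

**Proposition 6.** *Let $p=1$, suppose $Z_i$ has a density, and consider an alternative for which $\eta$ is continuous with values in $(0,1)$. For the bootstrap nearest neighbor forest, $P\to1$ whenever $B=B_n\to\infty$, at any rate.*

### 4.4 Comments

These failures come from the accuracy measure. In the *out-of-bag* CPT, each unit is classified only by the trees that omit it. A fair coin is used if those trees tie or there are none.

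**Proposition 7.** *For every local forest and every fixed $B$, the out-of-bag CPT has $P\to0$ against every alternative.*

The R package `randomForest` returns out-of-bag predictions when no new data are supplied. Analyses computed that way are outside the scope of our negative results, and we make no claim about the empirical findings of GS.

Interpolation by itself gives an elementary bound. A unit can be misclassified only if at least half of the trees omit it. By Chernoff's bound, every fully grown bootstrap forest therefore has
$$P\ge1-n(4\pi\lambda)^{B/2}.$$
With 500 trees this gives $P\ge1-1.4\times10^{-8}\,n$, so at ordinary sample sizes the test already cannot reject. Proposition 5 shows that more data do not repair it.

Near the sharp boundary, interpolation is not the explanation. A calibrated bootstrap forest of seven trees misclassifies about 2.5% of the shuffled labels.

## 5 Discussion

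Permutation inference protects the level of the CPT against overfitting. It does not ensure that signal moves the statistic in the expected direction. For local bootstrap forests and balanced groups, that direction is guaranteed up to six trees, can reverse at seven, and always reverses for weak signals from 83 on. For a large calibrated forest, the condition $(k-1)\pi\le1$ allows each unit to appear in only about two bags on average.

We have not determined where between 7 and 83 trees the nearest neighbor forest first fails. Breiman's forest with several covariates is covered only under the calibration hypothesis, which we have not verified for it. We also do not treat unequal groups or rates of convergence.

## Appendix: Proofs

### A.1 Notation

The positive constants $c$ and $C$ never depend on $n$ or $v$. Differentiating the binomial tail gives
$$g'(q)=(k+1)\binom{2k+1}{k+1}\lambda(\lambda q)^k(1-\lambda q)^k,\qquad\frac{g''(q)}{g'(q)}=\frac{k(1-2\lambda q)}{q(1-\lambda q)}.\tag{2}$$

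For a function $F$ of IID Bernoulli$(x)$ variables, we use the Margulis–Russo formula
$$\frac d{dx}\mathbb EF=\sum_i\big(\mathbb E[F\mid d_i=1]-\mathbb E[F\mid d_i=0]\big).\tag{3}$$
With $Q_{-j}=Q-v_jd_j$, it gives
$$G_v'(x)=\sum_j\mathbb E\Delta_j,\qquad\Delta_j=v_j\int_0^1g'(Q_{-j}+v_ju)\,du.$$
For $u$ uniform on $[0,1]$, the variable $Q_{-j}+v_ju$ is symmetric about $1/2$ when $x=1/2$. It is stochastically larger when $x>1/2$. The same is true of $Q$. Hence
$$G_v'(x)\ge\tfrac12\min_{[1/2,1]}g'>0\quad(x\ge\tfrac12),\qquad G_v(\tfrac12)\ge\tfrac12g(\tfrac12)>0.\tag{4}$$
Finally,
$$\phi_v''(x)=h(x)+h(1-x),\qquad h(x)=(1-x)G_v''(x)-2G_v'(x).\tag{5}$$

### A.2 Proof of Proposition 1

*Nearest neighbors.* For each fixed $j$, the $j$th nearest neighbor $Z_{(j)}$ of $Z_I$ satisfies $\|Z_{(j)}-Z_I\|\to0$ and $\mathbb E|\eta(Z_{(j)})-\eta(Z_I)|\to0$ (Devroye, Györfi and Lugosi, 1996, Lemmas 5.1 and 5.4).

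The donor is $I$ or one of its $m$ nearest neighbors, except with probability $\lambda^{m+1}+o(1)$. Letting $m\to\infty$ proves condition 2.

Outside an event of probability at most $2B\lambda^{m+1}+o(1)$, the patterns at $I$ and $J$ are determined by the bag indicators of two sets of $m+1$ units. These sets depend only on $(Z,I,J)$ and are disjoint with probability tending to one. This proves condition 3.

*Centered forests.* Generate the coordinate choices for the whole infinite dyadic tree in advance. Let $L=\lfloor\log_2(n/\log n)\rfloor$, and let $A$ be the depth-$L$ cell containing $Z_I$. This cell is independent of the other units, and its volume lies between $(\log n)/n$ and $2(\log n)/n$.

With probability tending to one, $A$ contains at least two in-bag units. It is then split, so the donor of $I$ lies in $A$. Each coordinate has been halved a $\mathrm{Bin}(L,1/p)$ number of times, so the diameter of $A$ tends to zero. Together with the continuity of $\eta$, this proves condition 2.

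Take two independent trees, with cells $A,A'$ whose first coordinates have been halved $M,M'$ times. Then
$$\mathrm{vol}(A\cap A')\le2^{-L-|M-M'|}.$$
Since $p\ge2$, the central limit theorem gives $|M-M'|\ge2\log_2\log n$ with probability tending to one. On that event, the expected number of other units in $A\cap A'$ is $O(1/\log n)$. So, with probability tending to one, the trees that omit $I$ give it distinct donors.

The same holds for $J$. The units involved at $I$ and at $J$ are disjoint with probability tending to one, by condition 2 and the absence of atoms. Both patterns are thus asymptotically determined by the bag indicators of $I$ and $J$, which proves condition 3.

Given $Z$ and the donors, distinct units have independent labels. The donors' labels have means $\eta(Z_I)+o_P(1)$ or $\eta(Z_J)+o_P(1)$. After shuffling, any bounded number of distinct labels are asymptotically independent fair coins. This proves calibration. ∎

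### A.3 Proof of Proposition 2

Let $E_i$ indicate that unit $i$ is misclassified. We repeatedly use the identity
$$\mathbb E\Big(\frac1n\sum_iX_i\Big)^2=\mathbb E[X_IX_J].\tag{6}$$

*Local forests.* Let $f_\omega(x)$ be the error probability for pattern $\omega$ when the distinct units involved have IID Bernoulli$(x)$ labels. Put $f_i=f_{\omega_i}(\eta(Z_i))$. Given $Z$ and all donors, the mean of $E_i$ differs from $f_i$ by at most
$$\sum_b|\eta(Z_{D_b(i)})-\eta(Z_i)|.$$

The indicator $E_i$ depends only on its tie-breaking coin and the labels in $\{i,D_1(i),\dots,D_B(i)\}$. By condition 2 and the absence of atoms, these sets for $I$ and $J$ are disjoint with probability tending to one. Thus (6) gives $n^{-1}\sum_i(E_i-f_i)\to0$. Condition 3 and (6) then allow us to replace $f_i$ by $\mathbb E[f_i\mid Z]$.

To compute this expectation, give all units IID Bernoulli$(x)$ labels and condition on them. The votes at $i$ are independently wrong with probability
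$$(\lambda+o(1))\sum_jv_j(i)\,\mathbf 1\{T_j\ne T_i\}.$$
Hence $\mathbb E[f_{\omega_i}(x)\mid Z]=\phi_{v(i)}(x)+o(1)$, uniformly in $i$ and $x$. This proves the formula for $S$.

After shuffling, the at most $2B+2$ labels involved at $I$ and $J$ are sampled without replacement from a population whose mean tends to $1/2$. They are asymptotically independent fair coins, so the same argument applies with $x=1/2$.

*Calibrated forests.* Apply (6) to $X_i=E_i-g(|T_i-\eta(Z_i)|)$. Definition 2 gives $\mathbb E[X_IX_J]\to0$, and the law of large numbers gives the limit of $S$. For $S^\star$, use $X_i=E_i-g(1/2)$ with the shuffled errors. ∎

Since $\mathbb EP=\mathbb P(S^\star\ge S)$, we have $P\to0$ if $S>S^\star$ with probability tending to one. Likewise $P\to1$ if $S^\star\ge S$ with probability tending to one.

For a local forest, it therefore suffices to show that $\phi_v(x)-\phi_v(1/2)$ has a fixed sign and magnitude at least $c\theta^4$, uniformly over the relevant $v$ and $x$.

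### A.4 Proof of Proposition 3

**(a)** Here $k\le2$. The quantity $\phi_v(x)$ is the error probability in the following experiment. Each of $2k+1$ trees independently omits the unit with probability $\lambda$, and in that case draws a donor from $v$. All labels are IID Bernoulli$(x)$.

Condition on the number $m$ of omitting trees and on their donors. We compare the error probability at $x$ with its value at $1/2$.

- If $m\le k$, there is no error.
- If $m=k+1$, all donors must disagree with the unit. The probability is $\psi_r$ for some $r\le3$. By (1), it falls by at least $\theta^4/8$.
- If $m=2k+1$, the prediction is independent of the unit's label. Code the prediction as $\pm1$ and let $a(\theta)$ be its mean. This function is odd and nondecreasing. The error probability is $\frac12-\frac12\theta a(\theta)$, which is at most its value $\frac12$ at $\theta=0$.

The only remaining case is $k=2$, $m=4$, where at least three of four votes must be wrong.

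| Donor multiplicities | Error probability | Decrease from $x=1/2$ |
|---|---|---|
| $(4)$ or $(3,1)$ | $\psi_1$ | $\theta^2/2$ |
| $(2,2)$ | $\psi_2$ | $\theta^2/4$ |
| $(2,1,1)$ | $2\psi_2-\psi_3$ | $(4\theta^2-\theta^4)/8$ |
| $(1,1,1,1)$ | $4\psi_3-3\psi_4$ | $(6\theta^2-\theta^4)/16$ |

All decreases are nonnegative, so
$$\phi_v(\tfrac12)-\phi_v(x)\ge\mathbb P\{\mathrm{Bin}(2k+1,\lambda)=k+1\}\,\theta^4/8.$$

**(b)** By (a), we may assume $k\ge3$. Let $\rho(a)=(1-a^2)^k$.

**Lemma 1.** *For $0<w<1$, the ratio $R(a)=\{\rho(a-w)+\rho(a+w)\}/\rho(a)$ is nondecreasing on $[0,1-w]$.*

*Proof.* Write $R=X^k+Y^k$, where
$$X=\frac{1-(a-w)^2}{1-a^2},\qquad Y=\frac{1-(a+w)^2}{1-a^2}.$$
Then $X\ge Y\ge0$ and $X+Y\le2$. With $z=w/(1-a^2)$, differentiation gives $(X+Y)'=-z(X-Y)$ and $(X-Y)'\ge4z$. Also,
$$X^{k-1}+Y^{k-1}\le2X^{k-2},\qquad X^{k-1}-Y^{k-1}\ge X^{k-2}(X-Y).$$
Therefore
$$\tfrac2kR'=(X^{k-1}+Y^{k-1})(X+Y)'+(X^{k-1}-Y^{k-1})(X-Y)'\ge2zX^{k-2}(X-Y)\ge0.\qquad∎$$

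Take $x=1/2$ and distinct indices $i,j$ with positive weights. Put $F_d=\mathbb E[\Delta_j\mid d_i=d]$. By (2), $g'(q)$ is proportional to $\rho(1-2\lambda q)$. So, up to a common positive factor,
$$F_1=\mathbb E\rho(\pi-\lambda v_i+W),\qquad F_0=\mathbb E\rho(\pi+\lambda v_i+W),$$
where $W$ is symmetric about zero and $|W|\le\lambda(1-v_i)$. Since $|\pi-\lambda v_i|\le\pi+\lambda v_i$, Lemma 1 gives
$$\frac{F_1}{F_0}\le\frac{\rho(\pi-\lambda v_i)}{\rho(\pi+\lambda v_i)}=e^{2u},$$
where
$$u=k\Big(\operatorname{artanh}v_i-\operatorname{artanh}\frac{\lambda v_i}{1+\pi}\Big)\le\frac{2k\pi}{1+\pi}\cdot\frac{v_i}{1-v_i^2}.$$

Let $b=\max\{k\pi/(1+\pi),\sqrt3/2\}$, which is less than one by hypothesis. We claim that $\tanh u\le2bv_i$. This is trivial if $2bv_i\ge1$. Otherwise, since $(4b^2)^r\ge3^r\ge2r+1$,
$$\operatorname{artanh}(2bv_i)=2b\sum_{r\ge0}\frac{(4b^2)^r}{2r+1}v_i^{2r+1}\ge\frac{2bv_i}{1-v_i^2}\ge u.$$

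It follows that $F_1-F_0\le(F_1+F_0)\tanh u\le4bv_i\,\mathbb E\Delta_j$. Summing over $i\ne j$ and using (3) gives $G_v''(\frac12)\le4bG_v'(\frac12)$. By (4) and (5),
$$\phi_v''(\tfrac12)\le-4(1-b)G_v'(\tfrac12)\le-c.$$

Each $\phi_v$ is a polynomial of degree at most $2k+2$ that maps $[0,1]$ into itself. Its third derivative on $[0,1]$ is therefore bounded in terms of $k$ alone. Since $\phi_v'(\frac12)=0$, we obtain $\phi_v(\frac12)-\phi_v(x)\ge c\theta^2$ on a neighborhood of $1/2$ that does not depend on $v$. ∎

### A.5 Proof of Proposition 4

Put $\delta=1-(k-1)\pi$. By (2),
$$\phi_\infty''(\tfrac12)=g''(\tfrac12)-4g'(\tfrac12)=-\frac{4\delta}{1+\pi}\,g'(\tfrac12).\tag{7}$$
If $\delta<0$, then $1/2$ is a strict local minimum, and Proposition 2 gives the second claim.

Suppose $\delta\ge0$. We show that $\phi_\infty'<0$ on $(1/2,1)$, which gives the first claim. For $k=0$ we have $\phi_\infty=2\lambda x(1-x)$, so assume $k\ge1$.

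Let $N=2k+2$ and $b_m=\mathbb P\{\mathrm{Bin}(m,\lambda)\ge k+1\}$. Binomial thinning gives
$$\phi_\infty(x)=\sum_{m=0}^N\beta_m\binom Nmx^m(1-x)^{N-m},\qquad\beta_m=\Big(1-\frac mN\Big)b_m+\frac mNb_{N-m}.$$
Differentiate and pair the symmetric terms. With $x/(1-x)=e^{2u}$, this gives
$$\phi_\infty'(x)=2N\{x(1-x)\}^{k+1/2}\sum_{j=0}^ka_j\frac{\sinh((2j+1)u)}{2j+1},\tag{8}$$
where
$$a_j=(2j+1)\binom{2k+1}{k+1+j}(\beta_{k+2+j}-\beta_{k+1+j}).$$

We show that every tail sum $H_r=\sum_{j\ge r}a_j$ is nonpositive. Let $A=\binom{2k+1}{k+1}\lambda^{k+1}$. Differentiating (8) at $1/2$ and comparing with (7) gives
$$H_0=-A\delta(1+\pi)^{k-1}\le-A\delta.$$

Next, $\beta_{k+1}=\lambda^{k+1}$ and $\beta_{k+2}=\frac kN\lambda^{k+1}\{1+(k+1)\pi\}$. Hence
$$a_0=\frac A2\Big(\pi-\delta-\frac1{k+1}\Big).$$
The quantity $\pi+\delta=1-(k-2)\pi$ is at least $1$ for $k\le2$, and at least $1/(k-1)$ for $k\ge3$. Thus $a_0\ge-A\delta$, and $H_1=H_0-a_0\le0$.

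For $m\ge k+2$ we have $\beta_m=(1-m/N)b_m$. The $b_m$ are partial sums of the log-concave sequence $\binom{m-1}k\lambda^{k+1}\pi^{m-k-1}$, so they are log-concave. Therefore $\beta_{k+2},\dots,\beta_N$ is unimodal. Among $a_1,\dots,a_k$, all positive terms then precede all negative terms. Since $H_1\le0$, every $H_r\le0$. Moreover $H_k<0$, because $\beta_N=0<\beta_{N-1}$.

For $u>0$, the numbers $\sinh((2j+1)u)/(2j+1)$ are positive and strictly increasing in $j$. Summation by parts shows that (8) is negative. ∎

### A.6 Proof of Proposition 5

Let $t=k(2\pi-1)/\pi$. By (2), $g''/g'\ge t$ on $(0,1]$. Hence, for $0\le w\le q\le1$,
$$g'(q-w)\le e^{-tw}g'(q),\qquad g(q-w)\le e^{-tw}g(q).\tag{9}$$
The second inequality follows by integrating the first.

Order the weights as $v_1\ge v_2\ge\cdots$, and set
$$\sigma_r(v)=\sum_{j\ge r}\tanh(tv_j/2),\qquad r=1,2.$$

**Lemma 2.** *With $\bar x=\max(x,1-x)$,*
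$$G_v'(x)\ge\frac{\sigma_1(v)}{\bar x}G_v(x),\qquad G_v''(x)\ge\frac{\sigma_2(v)}{\bar x}G_v'(x).$$

*Proof.* Let $F$ be $g(Q)$, or $\Delta_j$ with $j\ne i$. Write $F_d=\mathbb E[F\mid d_i=d]$. By (9), $F_0\le e^{-tv_i}F_1$, so
$$F_1-F_0\ge\tanh(tv_i/2)(F_1+F_0)\ge\tanh(tv_i/2)\,\mathbb EF/\bar x.$$
Now apply (3). For $F=\Delta_j$, the sum omits only the index $j$, so the hyperbolic tangents add to at least $\sigma_2(v)$. ∎

Resampling prevents the weights from concentrating on a few donors.

**Lemma 3.** *Uniformly over $Z$ and $i$,*
$$\sigma_2(v(i))\ge s-o(1),\qquad\sigma_1(v(i))\ge s+\tanh(t\pi/2)-o(1).$$

*Proof.* Write $v=v(i)$. If the $m$ most likely donors are all out of the bag, some other unit is the donor. Hence $\sum_{j>m}v_j\ge\lambda^m-o(1)$ for each fixed $m$.

Fix $M$ and $\epsilon\in(0,1)$. Put $u_j=(1-\epsilon)\pi\lambda^{j-1}$ for $j\le M$, and $u_j=0$ otherwise. For large $n$, every tail sum of $v$ is at least the corresponding tail sum of $u$.

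The function $f(w)=\tanh(tw/2)$ is increasing and concave on $[0,\infty)$. So $f'(v_j)$ is nonnegative and nondecreasing in $j$. Concavity and summation by parts give
$$\sum_{j\ge r}\{f(v_j)-f(u_j)\}\ge\sum_{j\ge r}f'(v_j)(v_j-u_j)\ge0.$$
Let $M\to\infty$ and $\epsilon\to0$. ∎

Suppose the strength of the alternative is $\theta_0<(s-2)/(s+2)$. Let $v=v(i)$ and $0\le\theta\le\theta_0$. By (4), (5) and the two lemmas, for large $n$,
$$\phi_v''(x)\ge\Big(\sigma_2(v)\frac{1-\theta}{1+\theta}-2\Big)G_v'(x)+(\sigma_2(v)-2)G_v'(1-x)\ge c.$$
By symmetry, $\phi_v(x)-\phi_v(\frac12)\ge c\theta^2$ for $|\theta|\le\theta_0$. This proves the first claim.

For the bootstrap, $\lambda=e^{-1}$. If $B\ge83$, then $k\ge41$. The first seven terms of $s$ at $k=41$, rounded down, give
$$s\ge0.9635+0.6249+0.2633+0.0988+0.0364+0.0134+0.0049>2.$$
If $B\ge500$, then $k\ge249$, and similarly
$$s\ge0.999+0.999+0.927+0.538+0.218+0.081+0.029+0.011=3.802.$$
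In this case $(s-2)/(s+2)>0.3$, so the preceding bound covers $|\theta|\le0.3$.

For larger $\theta$, Lemma 3 gives $\sigma_1(v)\ge4.8$ for large $n$. Integrating the first inequality of Lemma 2 gives $G_v(x)\ge(2x)^{4.8}G_v(\frac12)$ for $x\ge1/2$. Since $\phi_v(\frac12)=G_v(\frac12)$,
$$\frac{\phi_v(x)}{\phi_v(1/2)}\ge\tfrac12(1-\theta)(1+\theta)^{4.8}.$$
The right side is log-concave. It exceeds $1.2$ at $\theta=0.3$ and $1.08$ at $\theta=0.9$, so it exceeds $1.08$ in between. Together with (4), this gives $\phi_v(x)-\phi_v(\frac12)\ge c\theta^2$ for all $|\theta|\le0.9$. ∎

### A.7 Proof of Proposition 6

In this proof, constants do not depend on $B$. Let $R$ and $R^\star$ be the numbers of errors with real and shuffled labels. We show that $\mathbb P(R^\star>R)\to0$, passing to subsequences as needed.

Define $g$ with the exact omission probability $\lambda_n=(1-1/n)^n\le\lambda=e^{-1}$, and put $\gamma=g(1)$. Inequality (9) still holds.

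Chernoff's bound gives $\gamma\le e^{-0.036(B-1)}$. If $B\ge30\log n$, then $\mathbb ER^\star\le n\gamma\to0$ and we are done. So assume $B<30\log n$, and let $K=\lceil\log B\rceil$. A bag omits $j\le2K+2$ given units with probability
$$(1-j/n)^n=\lambda^j\{1+O(K^2/n)\}.\tag{10}$$

*Shuffled labels.* By (10), the $j$th nearest neighbor has weight $v_j=(1+o(1))\pi\lambda^{j-1}$, uniformly for $j\le K$. Thus $tv_j\ge ce^{K-j}$.

Let $d_j$ indicate that the $j$th neighbor disagrees with the unit. By (9),
$$g(Q)\le\gamma\exp\Big\{-t\sum_{j\le K}v_j(1-d_j)\Big\}.$$
With probability tending to one, the treated fraction is within $n^{-1/3}$ of $1/2$. Every configuration of $K+1$ shuffled labels then has probability $(1+o(1))2^{-K-1}$. On that event,
$$\mathbb E[R^\star\mid\text{data}]\le2n\gamma\prod_{j\le K}\frac{1+e^{-tv_j}}2\le Cm^\star,\qquad m^\star=n\gamma2^{-K}.$$

*Real labels.* The assumptions on $\eta$ give a $\delta>0$ and an interval of positive probability on which $\frac12+\delta\le\eta\le1-\delta$. Divide the units in this interval into disjoint blocks of $2K+1$ consecutive units. With probability tending to one, there are at least $cn/K$ blocks.

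The $K$ nearest neighbors of a block's middle unit $i$ lie in the block. Let $A_i$ be the event that:

- $T_i=0$ and these $K$ neighbors all have label 1; and
- more than half of the bags omit $i$ and contain at least one of these neighbors.

On $A_i$, unit $i$ is misclassified.

A single bag has the stated property with probability at least $\lambda_n(1-\lambda^K)\ge\lambda_n(1-1/B)$. By binomial thinning, at least $k+1$ of the first $2k+1$ bags have it with probability at least $(1-1/B)^{k+1}\gamma\ge c\gamma$. For even $B$, requiring it of the last bag as well costs only a constant factor. Therefore
$$m:=\sum_i\mathbb P(A_i\mid Z)\ge\frac{cn\gamma}K\Big(\frac12+\delta\Big)^K,\qquad\text{so}\quad m/m^\star\to\infty.$$

Different blocks have independent labels given $Z$. For a single bag, (10) and inclusion–exclusion show that the joint law of the two blocks' bag indicators is within $O(K^2/n)$ of the product law. The marginal probabilities are bounded away from zero and one. Hence, for $i\ne j$,
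$$\mathbb P(A_i\cap A_j\mid Z)\le\{1+O(K^2/n)\}^B\,\mathbb P(A_i\mid Z)\,\mathbb P(A_j\mid Z).$$
The conditional variance of $\sum_i\mathbf 1_{A_i}$ is thus at most $m+o(m^2)$.

If $m^\star\to0$, then $R^\star=0$ with probability tending to one. If $m^\star$ stays away from zero, then $m\to\infty$. Chebyshev's and Markov's inequalities then give $R\ge m/2>R^\star$ with probability tending to one. ∎

### A.8 Proofs of Proposition 7 and the corollaries

*Proposition 7.* The argument of A.3 applies with $f_\omega$ defined by the out-of-bag vote. The unit's own label is then independent of its prediction, so
$$f_\omega(x)=\tfrac12-\tfrac12\theta a_\omega(\theta),$$
where $a_\omega$ is odd and nondecreasing. Thus $f_\omega(x)\le f_\omega(\frac12)=\frac12$ for every pattern.

If exactly one tree omits the unit, then $a_\omega(\theta)=\theta$. This event has limiting probability $B\lambda\pi^{B-1}$. Consequently $S^\star\to\frac12$, while
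$$S\ge\tfrac12+\tfrac12B\lambda\pi^{B-1}\,\mathbb E(2\eta(Z_1)-1)^2-o_P(1).\qquad∎$$

*Corollary 1* follows from Propositions 1, 3 and 5.

*Corollary 2(a)* follows from Propositions 1 and 4. For $\pi=1-e^{-1}$, the condition $(k-1)\pi\le1$ holds exactly when $k\le2$, that is, when $B\le6$.

*Corollary 2(b).* Fix $0<\delta<\min(\epsilon,\frac12)$. Let $Z_i$ be uniform, with $\eta=\frac12+\delta$ on one half of the cube and $\eta=\frac12-\delta$ on the other. Take $\pi=\delta$, so that
$$\lambda/2<\tfrac12<\lambda(\tfrac12+\delta).$$
As $B\to\infty$, the law of large numbers gives $\phi_\infty(\frac12)\to0$ and $\phi_\infty(\frac12\pm\delta)\to\frac12-\delta$. Fix a sufficiently large $B$ and apply Propositions 1 and 2. ∎
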